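\documentclass[11pt]{amsart}

\usepackage[totalwidth=450pt,totalheight=630pt,centering]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[breaklinks]{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Uniform}{\mathrm{U}}
\newcommand{\uniform}{\mathrm{u}}

\begin{document}

\title[A short proof of the Mattner--Roos bound]{A short proof of the
Mattner--Roos bound for\\ convolution powers of discrete uniform
distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Mattner and Roos on the maximal
probabilities of $n$th convolution powers of discrete uniform
distributions. A pointwise comparison reduces all $n\ge4$ to one
application of Parseval's identity, and the cases $n\le3$ are settled by
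counting.
\end{abstract}

\maketitle

Fix an integer $\ell\ge2$ and write $\Uniform_\ell$ for the uniform
distribution on $\{0,\ldots,\ell-1\}$. For $n\in\N:=\{1,2,\ldots\}$ and
$k\in\Z$, let $\uniform_\ell^{\ast n}(k)$ be the mass that the
convolution power $\Uniform_\ell^{\ast n}$ puts at $k$. For example,
counting the pairs with sum $k$ gives
\begin{equation}\label{Triangle}
 \ell^2\,\uniform_\ell^{\ast2}(k)\,=\,\max\{\ell-|k-(\ell-1)|,\,0\}
 \qquad\quad(k\in\Z).
\end{equation}
This note offers a simpler proof of the following result of
\citet{MR08}, which compares
\[
 c_{\ell,n}\,:=\,\max_{k\in\Z}\,\uniform_\ell^{\ast n}(k)
 \qquad\text{with}\qquad
 b_{\ell,n}\,:=\,\sqrt{\frac{6}{\pi(\ell^2-1)n}}\,.
\]

\begin{theorem}
Let $\ell,n\in\N$ and $\ell\ge2$. Then
\begin{equation}\label{Main}
 c_{\ell,n}\,<\,b_{\ell,n},
\end{equation}
except when $n=2$ and $\ell\ge5$, in which case $c_{\ell,n}>b_{\ell,n}$.
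\end{theorem}

\noindent\textbf{Remarks.}
\begin{enumerate}[label=\textbf{(\alph*)},ref=(\alph*),wide]

\item
The number $b_{\ell,n}$ is the maximum of a normal density with the same
variance $n(\ell^2-1)/12$ as $\Uniform_\ell^{\ast n}$. As Mattner and
Roos point out, the local central limit theorem therefore gives
$c_{\ell,n}/b_{\ell,n}\to1$ for $n\to\infty$, so the constant in
\eqref{Main} cannot be lowered for any $\ell$.

\item
The original proof, the only earlier one we know of, starts from Fourier
inversion, as ours does. It locates the mode by the discrete Wintner
theorem and splits the integral at the first zero of the characteristic
function. On the first piece, a fourth order expansion and Gaussian
moments up to order eight yield a relative gain of order $1/n$. The second
piece is estimated by an alternating sum for odd $n$, with cases
according to $\ell$ modulo $4$, and by Chebyshev's integral inequality and
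a Wallis type bound for even $n$. Finally, gain and loss are compared as
functions of $n$.

Below we need no information on the mode, no correction term, and no
distinction by parity. Beyond the first zero, the only pointwise estimate
we use is the constant bound $2/5$. In exchange we evaluate two finite
sums, one for $n=3$ and one for $n=4$.

\item
Deducing an inequality between $\int f^p$ and $\int g^p$ for all
$p\ge p_0$ from the case $p=p_0$ is the idea behind the proof by
\citet{NP00} of the integral inequality of \citet{Bal86}; the underlying
sign change principle goes back at least to \citet{KN63}. By this method
\citet[Proposition~7]{KK19} obtained a continuous counterpart of
\eqref{Main}, namely
$\int_0^\infty|\sin(t)/t|^p\,\dd t\le\sqrt{3\pi/(2p)}$ for $p\ge9/4$.

Closest to our argument is the work of \citet{XMM18}. They compare the
characteristic function $\widehat\Uniform_\ell$ with a truncated Gaussian
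function, starting from Parseval's identity at $p_0=2$, and get
\[
 \frac1{2\pi}\int_{-\pi}^{\pi}|\widehat\Uniform_\ell(t)|^p\,\dd t
 \,<\,\sqrt{\frac{2}{(\ell^2-1)p}}\qquad\quad(p\ge2)
\]
for $\ell\ge6$. \citet[Theorem~1.7]{MeR23} prove this for all $\ell\ge2$
by a transport argument. Since $2>6/\pi$, these results do not imply
\eqref{Main}. The estimate by Euler's product in our lemma already appears
in \citet[proof of Lemma~2.2]{XMM18}.

The laborious part of the Nazarov--Podkorytov method is to check that two
distribution functions cross only once. Our observation is that no such
check is needed for $p_0=4$. At that exponent there is enough room to
truncate the Gaussian function at a level above all the secondary maxima of
$|\widehat\Uniform_\ell|$, and the comparison then holds pointwise. None of
the results mentioned in this remark is used below.

\item
The part of our proof concerning $n\ge4$ applies to real exponents and
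shows that
\begin{equation}\label{Lp}
 \frac1{2\pi}\int_{-\pi}^{\pi}|\widehat\Uniform_\ell(t)|^p\,\dd t
 \,<\,\sqrt{\frac{6}{\pi(\ell^2-1)p}}\qquad\quad(\ell\ge2,\ p\ge4).
\end{equation}
This allows for unequal factors. Let $\ell_1,\ldots,\ell_n\ge2$ be
integers, put $\sigma_j^2:=(\ell_j^2-1)/12$ and
$\sigma^2:=\sum_j\sigma_j^2$, and assume that $\sigma_j^2\le\sigma^2/4$
for every $j$. Then Fourier inversion, H\"older's inequality with the
exponents $p_j:=\sigma^2/\sigma_j^2$, and \eqref{Lp} give
\[
 \max_{k\in\Z}\,(\Uniform_{\ell_1}\ast\cdots\ast\Uniform_{\ell_n})(\{k\})
 \,\le\,\prod_{j=1}^n\Big(\frac1{2\pi}\int_{-\pi}^{\pi}
   |\widehat\Uniform_{\ell_j}(t)|^{p_j}\,\dd t\Big)^{1/p_j}
 \,<\,\frac1{\sqrt{2\pi\sigma^2}}\,.
\]
\end{enumerate}

\medskip
We turn to the proof. Summing a geometric series, we get
$|\widehat\Uniform_\ell(2t)|=|\frac1\ell\sum_{k=0}^{\ell-1}\ee^{2\ii kt}|
=f(t)$ for $t\in{]0,\pi/2]}$, where
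\[
 f(t)\,:=\,\Big|\frac{\sin(\ell t)}{\ell\sin t}\Big|.
\]
We set $f(t):=0$ for $t>\pi/2$, and we put
\[
 g(t)\,:=\,\exp\Big(-\frac{(\ell^2-1)\,t^2}{6}\Big),
 \qquad\quad q\,:=\,\frac25\,.
\]

\begin{lemma}
For every $t>0$, we have $f(t)\le\max\{g(t),q\}$.
\end{lemma}

\begin{proof}
Let first $t\le\pi/\ell$. The numbers $x_k:=t^2/(\pi k)^2$ with $k\in\N$
are at most $1/\ell^2$ and have the sum $t^2/6$. Euler's product
$\sin t=t\prod_k(1-x_k)$ yields
\[
 f(t)\,=\,\prod_{k=1}^\infty\frac{1-\ell^2x_k}{1-x_k}
 \,=\,\prod_{k=1}^\infty\Big(1-\frac{(\ell^2-1)x_k}{1-x_k}\Big)
 \,\le\,\prod_{k=1}^\infty\ee^{-(\ell^2-1)x_k}\,=\,g(t),
\]
all factors being nonnegative. If $\pi/\ell<t\le\pi/2$, then $\ell\ge3$,
and the concavity of the sine gives
$\ell\sin t\ge\ell\sin(\pi/\ell)\ge3\sin(\pi/3)>5/2$, so that $f(t)<q$.
\end{proof}

\begin{proof}[Proof of the theorem]
Fourier inversion and the Gaussian integral give
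\begin{equation}\label{Fourier}
 c_{\ell,n}\,\le\,a_{\ell,n}\,:=\,
 \frac1{2\pi}\int_{-\pi}^{\pi}|\widehat\Uniform_\ell|^n
 \,=\,\frac2\pi\int_0^\infty f^n,
 \qquad\quad
 b_{\ell,n}\,=\,\frac2\pi\int_0^\infty g^n.
\end{equation}

Let $n\ge4$, and define $\tau>0$ by $g(\tau)=q$. By the lemma, we have
$f\le g$ and $q\le g$ on $]0,\tau]$, and $f\le q$ on $]\tau,\infty[$. Hence
\begin{alignat*}{2}
 f^n-g^n&\,\le\,g^{n-4}(f^4-g^4)\,\le\,q^{n-4}(f^4-g^4)
   &\qquad&\text{on }{]0,\tau]},\\
 f^n-g^n&\,\le\,f^n\,\le\,q^{n-4}f^4
   &&\text{on }{]\tau,\infty[}\,.
\end{alignat*}
We integrate these inequalities. Since $g(\tau+t)\le q\,g(t)$ for $t\ge0$,
we have $\int_\tau^\infty g^4\le q^4\int_0^\infty g^4$, and so
\begin{equation}\label{Reduction}
 a_{\ell,n}-b_{\ell,n}
 \,\le\,q^{n-4}\,\frac2\pi\Big(\int_0^\infty f^4-\int_0^\tau g^4\Big)
 \,\le\,q^{n-4}\big(a_{\ell,4}-(1-q^4)\,b_{\ell,4}\big).
\end{equation}
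Parseval's identity and \eqref{Triangle} yield
\begin{equation}\label{Four}
 a_{\ell,4}\,=\,\sum_{k\in\Z}\uniform_\ell^{\ast2}(k)^2
 \,=\,\frac1{\ell^4}\Big(\ell^2+2\sum_{j=1}^{\ell-1}j^2\Big)
 \,=\,\frac2{3\ell}\Big(1+\frac1{2\ell^2}\Big)
 \,<\,\frac{2}{3\sqrt{\ell^2-1}}\,,
\end{equation}
where the last step is Bernoulli's inequality $1+x/2<(1-x)^{-1/2}$ with
$x=1/\ell^2$. Thus
\[
 \frac{a_{\ell,4}}{b_{\ell,4}}\,<\,\sqrt{\frac{8\pi}{27}}
 \,<\,0.97\,<\,1-q^4.
\]
So the right-hand side of \eqref{Reduction} is strictly negative, and
\eqref{Main} follows from \eqref{Fourier}.

Let $n=3$. The number $\ell^3\uniform_\ell^{\ast3}(k)$ is the sum of the
values of \eqref{Triangle} at $\ell$ consecutive integers. In decreasing
order, the values of \eqref{Triangle} are
$\ell,\,\ell-1,\,\ell-1,\,\ell-2,\,\ell-2,\ldots$\,, and therefore
\[
 c_{\ell,3}\,\le\,\frac1{\ell^3}\sum_{j=1}^{\ell}
   \big(\ell-\lfloor j/2\rfloor\big)
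 \,=\,\frac{\ell^2-\lfloor\ell^2/4\rfloor}{\ell^3}
 \,\le\,\frac3{4\ell}\Big(1+\frac1{3\ell^2}\Big)
 \,<\,\frac{3}{4\sqrt{\ell^2-1}}\,,
\]
with the last step as in \eqref{Four}. Hence
$(c_{\ell,3}/b_{\ell,3})^2<9\pi/32<1$.

Finally, let $n\in\{1,2\}$. Then $c_{\ell,n}=1/\ell$, so that
$(c_{\ell,n}/b_{\ell,n})^2=\frac{\pi n}{6}(1-\ell^{-2})$. For $n=1$, this
is less than $1$. For $n=2$, it increases with $\ell$ and equals
$5\pi/16<1$ at $\ell=4$ and $8\pi/25>1$ at $\ell=5$.
\end{proof}

\end{document}
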